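\documentclass{article}

\usepackage{hyperref}
\usepackage{geometry}
\usepackage{amsfonts,amsmath,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pf}[1]{\mathrm{P}_{#1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ent}{\mathrm{H}}
\newcommand{\cont}{\mathrm{cont}}
\newcommand{\eps}{\varepsilon}

\title{Fat-Shattering Dimension and\\ Optimal $L_1$-Sampling of Convex Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We show that the fat-shattering dimension of a convex function class determines, up to universal constants in size and scale, how many function values are needed for recovery in $L_1$ under a worst-case distribution. If the dimension at scale $\gamma$ is $d\ge1$, then every finitely supported distribution has $O(d)$ points from which \emph{every} function of the class can be recovered with error $O(\gamma)$. The bound has no logarithmic factor and does not depend on the range of the functions. For a suitable distribution, no $d/2$ continuous measurements give an error below $\gamma/2$. The main tool is a finiteness principle for arbitrary non-negative matrices. As applications, we obtain a tight bound on the $L_p$-sampling numbers of convex classes in terms of their entropy numbers, and a counterpart of Assouad's bound: the worst-case $L_1$-sampling numbers of the signed convex hulls of a class and of its dual differ by a factor $O(\sqrt n)$, up to a constant factor in the number $n$ of points, and this is tight.
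\end{abstract}

\section{Introduction}\label{sec:intro}

The fat-shattering dimension $\Pf{\gamma}$ \cite{KS94} measures the complexity of a class of real-valued functions at a scale $\gamma>0$. Its finiteness at all scales characterizes uniform convergence for bounded classes \cite{ABCH97}. It is often read as the number of degrees of freedom that the class has at scale $\gamma$. However, the bounds that involve this dimension typically carry an extra factor that depends on the ratio between the range of the functions and $\gamma$. For $[0,1]$-valued classes, uniform convergence takes order $\Pf{\gamma}/\gamma^2$ samples \cite{AHMW26}. Kleer and Simon \cite{KS21} showed that Assouad's bound \cite{Assouad83} on the dual dimension acquires a factor of order $1/\gamma$, and that this factor cannot be removed.

A linear space of dimension $d$ has two properties in which no such factor appears: $d$ well-chosen function values determine each of its members, and the dual space has dimension $d$ again. Our aim is to find out what remains of these properties for \emph{convex} classes, with the fat-shattering dimension in the role of $d$. We view a class as the set of rows of a matrix $A$, so that the dual class is given by $A^\top$. All notions are defined in Section~\ref{sec:prelim}.

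Our main result is that the first property survives in $L_1$. Suppose that $A$ is convex and $\Pf{\gamma}(A)\le d$, where $d\ge1$. Then, for every finitely supported distribution $\mu$, there is a distribution $w$ on $O(d)$ points such that
\begin{equation}\label{eq:intro}
\|f-f'\|_{L_1(\mu)}\le C\left(\|f-f'\|_{L_1(w)}+\gamma\right)\quad\mbox{for all rows $f,f'$ of $A$,}
\end{equation}
where $C$ is a universal constant (Theorem~\ref{th:upper}). Thus one fixed set of $O(d)$ points identifies all functions of the class up to error $O(\gamma)$. For a worst-case $\mu$ this is optimal, even among methods that use arbitrary continuous measurements in place of function values (Theorem~\ref{th:lower}).

The usual way to obtain such a statement is to discard half of the points repeatedly. Here every round loses a constant \emph{factor}, so the total loss would be polynomial in the size of the support of $\mu$. We prove that, for an arbitrary non-negative matrix, this accumulation can be avoided altogether (Theorem~\ref{th:finite}).

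We then give two applications. The first bounds the $L_p$-sampling numbers of a convex class by $O(n^{1-1/p})$ times its entropy numbers in the uniform norm (Theorem~\ref{th:entropy}), extending Ullrich's theorem \cite{Ullrich25} for $p=\infty$ to all $p\ge1$. The second concerns duality. For signed convex hulls, the primal and the dual dimension are within a factor $2$ of each other, at the price of a square-root factor in the scale (Theorem~\ref{th:dual}). Both bounds are tight up to constants.

\begin{remark}
The equivalence between dimension and sampling is a statement about the worst distribution. A particular $\mu$ may need far fewer points. Our constants are large, and we make no attempt to optimize them.
\end{remark}

\noindent\textit{Outline.} Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:known} describes earlier bounds. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Appendix~\ref{app:partial} contains proofs of two known facts on partial concept classes, in the form in which we need them.

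\section{Preliminaries}\label{sec:prelim}

We write $[m]=\{1,\dots,m\}$. A \emph{matrix} is a function $A:X\times Y\to\R$, where $X$ and $Y$ are non-empty and possibly infinite. Its \emph{rows} are the functions $A(x,\cdot):Y\to\R$. We identify $A$ with its set of rows and write $f\in A$. The elements of $Y$ are called \emph{columns} or \emph{points}. We call $A$ \emph{convex} if its rows form a convex set, and \emph{symmetric} if $f\in A$ implies $-f\in A$. We set $A-A=\{f-f':f,f'\in A\}$. The \emph{signed convex hull} $A^\pm$ consists of all finite combinations $\sum_i\lambda_if_i$ of rows with $\sum_i|\lambda_i|\le1$.

Unless stated otherwise, a \emph{distribution} is a finitely supported probability distribution $\mu$ on $Y$. We write $\ip{\mu}{f}=\sum_y\mu(y)f(y)$.

\begin{definition}[Fat-shattering dimension]
Let $\gamma>0$. A finite set $J\subseteq Y$ is \emph{$P_\gamma$-shattered} by $A$ if there are thresholds $t:J\to\R$ such that, for each $\sigma\in\{-1,1\}^J$, some row $f_\sigma$ satisfies $f_\sigma(y)\ge t(y)+\gamma$ where $\sigma_y=1$, and $f_\sigma(y)<t(y)-\gamma$ where $\sigma_y=-1$. We denote by $\Pf{\gamma}(A)$ the supremum of the sizes of such sets. The \emph{dual} dimension is $\Pf{\gamma}(A^\top)$.
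\end{definition}

\begin{remark}\label{rem:cube}
If $A$ is symmetric and convex, then $J$ is $P_\gamma$-shattered if and only if the restriction of $A$ to $J$ contains the cube $[-\Gamma,\Gamma]^J$ for some $\Gamma>\gamma$. Indeed, if $J$ is shattered, the rows $u_\sigma=(f_\sigma-f_{-\sigma})/2$ satisfy $\sigma_yu_\sigma(y)\ge\Gamma$ on $J$ for some $\Gamma>\gamma$. The support function of their convex hull is then at least $a\mapsto\Gamma\|a\|_1$, which is that of the cube. The converse is clear.
\end{remark}

\begin{definition}[Sampling and entropy numbers]
Let $n\ge1$ and $1\le p\le\infty$.
\begin{enumerate}
\item The \emph{worst-case $L_p$-sampling number} of $A$ is
\[
g_{n,p}(A)=\sup_\mu\ \inf_{T,R}\ \sup_{f\in A}\|f-R(f|_T)\|_{L_p(\mu)} ,
\]
where $\mu$ is a distribution, $T\subseteq Y$ has at most $n$ points, and $R:\R^T\to\R^Y$ is any map. We abbreviate $g_n=g_{n,1}$.
\item For convex $A$, we define $g_n^{\cont}(A)$ in the same way as $g_n(A)$, with $f|_T$ replaced by $\Phi(f)$. Here $\Phi:A\to\R^n$ is any map that is continuous on the convex hull of each finite set of rows. Note that $g_n^{\cont}(A)\le g_n(A)$.
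\item The \emph{entropy number} $\eps_n(A)$ is the infimum of all $\eps>0$ such that $A$ can be covered by $2^n$ balls of radius $\eps$ in the supremum norm.
\end{enumerate}
\end{definition}

Let $\ent$ denote the binary entropy function. For $\alpha\le1/2$, the set $[m]$ has at most $2^{\ent(\alpha)m}$ subsets of size at most $\alpha m$. Hence, by the Sauer--Shelah lemma \cite{Sauer72,Shelah72}, a family of more than $2^{\ent(\alpha)m}$ sign vectors on at most $m$ coordinates shatters more than $\alpha m$ of them. We also use the minimax theorem in the following form. If $K\subseteq\R^S$ is convex, $S$ is finite and $\max_S f\ge b$ for all $f\in K$, then some distribution $\nu$ on $S$ satisfies $\ip{\nu}{f}\ge b$ for all $f\in K$.

A \emph{partial class} on a finite set $S$ is a family $\cH\subseteq\{0,1,*\}^S$. Its VC-dimension is the largest size of a subset of $S$ on which it realizes all $\{0,1\}$-patterns. A \emph{completion} of $h\in\cH$ is obtained by replacing each $*$ by $0$ or $1$. The next lemma follows from an argument of Alon, Hanneke, Holzman and Moran \cite{AHHM21}. The one after it is a weak form of the net theorem of Bourneuf, Charbit and Thomass\'e \cite{BCT25}. Both are proved in Appendix~\ref{app:partial}.

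\begin{lemma}[Completions]\label{lem:complete}
For every $\eta>0$ there is $c(\eta)>0$ with the following property. If a partial class $\cH$ on $[m]$ has VC-dimension at most $c(\eta)m$, then some set of at most $2^{\eta m}$ vectors contains a completion of each $h\in\cH$.
\end{lemma}

\begin{lemma}[Nets]\label{lem:net}
For every $\rho\in(0,1)$ there is an integer $k(\rho)$ with the following property. Let $\cH$ be a partial class on $S$ of VC-dimension at most $D$, where $D\ge1$ is an integer, and let $\nu$ be a distribution on $S$. Then there is a non-empty set $T\subseteq S$ of size at most $k(\rho)D$ such that no $h\in\cH$ with $\nu(h^{-1}(1))\ge\rho$ is identically $0$ on $T$.
\end{lemma}

\section{Known relations}\label{sec:known}

We recall what is known about the two questions raised in Section~\ref{sec:intro}. The bounds in this section serve for comparison and are not assumed in our proofs.

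\subsection{Bounding sampling numbers}

Let $A$ have entries in $[0,1]$ and let $\Pf{\gamma}(A)\le d$. Uniform convergence bounds \cite{ABCH97,RV06} show that $O(d/\gamma^2)$ independent points give error $O(\gamma)$. The optimal scale in such bounds was recently found in \cite{AMMSW26,AHMW26}. For independent points, a dependence on the range cannot be avoided, since they miss a column of probability $1/(2n)$ in half of all samples of size $n$. Without convexity, choosing the points does not remove this dependence either.

\begin{example}
Let $X=Y=\mathbb{N}$, and let $A(x,y)=1$ if $y\ge x$ and $A(x,y)=0$ otherwise. Then $\Pf{\gamma}(A)\le1$ for all $\gamma$. Any $n$ points miss some $y\in[n+1]$, and rows $y$ and $y+1$ differ only at $y$. Hence $g_n(A)\ge1/(2n+2)$.
\end{example}

For chosen points, two general bounds are closest to ours. The \emph{Kolmogorov width} $d_n(A)$ is the best uniform error with which the rows can be approximated from an $n$-dimensional linear space.

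\begin{theorem}[\cite{Temlyakov21}]\label{th:temlyakov}
For compact classes of continuous functions on a compact subset of a Euclidean space, $g_{Cn,2}(A)\le C\,d_n(A)$ with a universal constant $C$.
\end{theorem}

\begin{theorem}[\cite{Ullrich25}]\label{th:ullrich}
For bounded convex classes, $g_{n,\infty}(A)=O(n\,\eps_n(A))$.
\end{theorem}

If $\gamma>d_n(A)$ or $\gamma>\eps_n(A)$, then $\Pf{\gamma}(A)\le n$. A bound on the dimension is therefore a weaker assumption than a bound on either quantity. It can be much weaker. The unit ball of $\ell_1^{2n}$ has $d_n\ge1/(2\sqrt n)$, whereas its dimension is at most $n$ already at scale $1/n$.

The survey of Krieg and Ullrich \cite[Section 5]{KU26} also discusses an entropy bound for $p<\infty$. On their Sobolev examples it is sharp only for $p=1$ and smoothness below $1/2$.

For $d$-dimensional linear spaces, two-sided versions of \eqref{eq:intro} with $\gamma=0$ hold with $O(d\log d)$ points \cite{Talagrand90} and, by recent work of Reis and Rothvoss \cite{RR26}, with $O(d)$ points. One-sided inequalities for linear spaces and their use in recovery are studied in \cite{LMT24}. Repeated halving is the standard route to small weighted subsets, see, e.g., \cite{Matousek99,RR22}.

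\subsection{Bounding the dual dimension}

For Boolean matrices, the dual VC-dimension can be exponential in the primal one, but no larger \cite{Assouad83}. For matrices with entries in $[0,1]$ and $\gamma\le1/2$, the bound recorded in \cite{KS21} implies
\begin{equation}\label{eq:ks}
\Pf{\gamma}(A^\top)\le\left(\lceil1/\gamma\rceil-1\right)\left(2^{\Pf{\gamma/2}(A)+1}-1\right).
\end{equation}
The constructions in \cite{KS21} show that both the exponential term and a factor of order $1/\gamma$ are needed.

\section{Our results}\label{sec:results}

We begin with the upper bound for convex classes. It requires no bound on the entries of the matrix.

\begin{theorem}\label{th:upper}
There is a universal constant $C$ such that the following holds. Let $A$ be convex with $\Pf{\gamma}(A)\le d$, where $d\ge1$. For every distribution $\mu$ there is a distribution $w$ with $\supp w\subseteq\supp\mu$ and $|\supp w|\le Cd$ such that
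\[
\|f-f'\|_{L_1(\mu)}\le C\left(\|f-f'\|_{L_1(w)}+\gamma\right)\quad\mbox{for all }f,f'\in A.
\]
\end{theorem}

This gives a recovery method that tolerates noise. Given observed values $z$ on $\supp w$, choose a row $\hat f$ that minimizes $\|\hat f-z\|_{L_1(w)}$ up to an additive $\gamma$. Then every row $f$ satisfies $\|f-\hat f\|_{L_1(\mu)}\le2C(\|f-z\|_{L_1(w)}+\gamma)$.

\begin{remark}[General measures]
Suppose that the rows are bounded and measurable, and form a totally bounded set in the supremum norm. Then Theorem~\ref{th:upper} holds for every probability measure $\mu$, with $C+3$ in place of $C$ and without the condition $\supp w\subseteq\supp\mu$. To see this, take a finite $\gamma$-net among the functions $|f-f'|$. Split $Y$ into finitely many measurable cells on which each member of the net varies by at most $\gamma$, and move the mass of each cell to one of its points. This changes every $\|f-f'\|_{L_1(\mu)}$ by at most $3\gamma$.
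\end{remark}

The matching lower bound holds for every convex class, and for all continuous measurements.

\begin{theorem}\label{th:lower}
If $A$ is convex and $\Pf{\gamma}(A)\ge m>n$, then $g_n^{\cont}(A)\ge\gamma\,(1-n/m)$.
\end{theorem}

Let $\gamma_n(A)=\inf\{\gamma>0:\Pf{\gamma}(A)\le n\}$. The two theorems immediately give the following characterization. In particular, for worst-case recovery of a convex class in $L_1$, function values are as powerful as arbitrary continuous measurements.

\begin{corollary}\label{cor:equiv}
There is a universal integer $C$ such that, for every convex $A$ and every $n\ge1$,
\[
g_{Cn}(A)\le C\,\gamma_n(A)\qquad\mbox{and}\qquad\gamma_{2n}(A)\le2\,g_n^{\cont}(A)\le2\,g_n(A).
\]
\end{corollary}

We next state the finiteness principle behind Theorem~\ref{th:upper}. It assumes neither convexity nor boundedness.

\begin{theorem}\label{th:finite}
For every $\Lambda\ge1$ there is a constant $C_\Lambda$ such that the following holds. Let $M$ be a matrix with non-negative entries and let $n\ge1$. Suppose that, for every distribution $v$ on at most $2n$ points, there is a distribution $v'$ on at most $n$ points of $\supp v$ with
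\begin{equation}\label{eq:local}
\ip{v}{\varphi}\le\Lambda\left(\ip{v'}{\varphi}+1\right)\quad\mbox{for all }\varphi\in M.
\end{equation}
Then, for every distribution $\mu$, there is a distribution $w$ on at most $C_\Lambda n$ points of $\supp\mu$ with
\[
\ip{\mu}{\varphi}\le40\Lambda^2\left(\ip{w}{\varphi}+1\right)\quad\mbox{for all }\varphi\in M.
\]
\end{theorem}

Iterating \eqref{eq:local} would lose a factor of about $(|\supp\mu|/n)^{\log_2\Lambda}$. Theorem~\ref{th:finite} applies in particular to the rows $\varphi=|f-f'|^p/\gamma^p$, for any class and any $p<\infty$. Hence the existence of $L_p$-analogues of \eqref{eq:intro} on $O(n)$ points of $\supp\mu$, for all $\mu$, can be established by looking only at distributions on $2n$ points.

Our first application extends Theorem~\ref{th:ullrich} to all $p$.

\begin{theorem}\label{th:entropy}
Let $1\le p\le\infty$.
\begin{enumerate}
\item There is a universal integer $C$ such that, for every convex $A$ and every $n\ge1$,
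\[
g_{Cn,p}(A)\le C\,n^{1-1/p}\,\eps_n(A).
\]
\item For every $k\ge1$ there is $c_k>0$ such that, for every $n\ge1$, some convex $A$ satisfies $g_{kn,p}(A)\ge c_k\,n^{1-1/p}\,\eps_n(A)>0$.
\end{enumerate}
\end{theorem}

Since $\gamma_n\le\eps_n$, the second statement also shows that Corollary~\ref{cor:equiv} fails in $L_p$ for every $p>1$. Our last result relates a class to its dual.

\begin{theorem}\label{th:dual}
There are a universal constant $c>0$ and a universal integer $C$ such that the following holds.
\begin{enumerate}
\item For every matrix $A$, if $\Pf{\gamma}((A^\top)^\pm)\ge m\ge1$, then $\Pf{c\gamma/\sqrt m}(A^\pm)\ge m/2$.
\item For every matrix $A$ and every $n\ge1$, we have $g_{Cn}((A^\top)^\pm)\le C\sqrt n\;g_n(A^\pm)$.
\item For every $k\ge1$ there is $C_k$ such that, for every $n\ge1$, some matrix $A$ satisfies $g_n(A^\pm)\le C_k/\sqrt n$ and $g_{kn}((A^\top)^\pm)\ge1/2$.
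\end{enumerate}
\end{theorem}

For example, if $\Pf{\gamma}(A^\pm)=O(\gamma^{-s})$ with $0<s<2$, then $\Pf{\gamma}((A^\top)^\pm)=O(\gamma^{-2s/(2-s)})$. In this range the exponential bound \eqref{eq:ks} is replaced by a polynomial one.

\section{Proofs}\label{sec:proofs}

We prove the finiteness principle in Section~\ref{sub:finite}. Section~\ref{sub:tools} provides the two lemmas with which we verify its hypothesis for convex classes. The remaining theorems are proved in Sections~\ref{sub:main} and~\ref{sub:apps}.

\subsection{Proof of Theorem~\ref{th:finite}}\label{sub:finite}

We first cover the rows by a sequence of small nets, one for each height that a row can reach. The weights of these nets decay geometrically. We then merge the nets, starting with the lightest, and the decay pays for the loss in each merge.

Restrict all rows to $S=\supp\mu$, and let $F\subseteq[0,\infty)^S$ be the convex hull of these rows and the zero function. Inequality \eqref{eq:local} remains valid for all $\varphi\in F$. For $t\ge1$, let $\cH_t$ be the partial class in which $\varphi\in F$ labels a point $y$ by $0$ if $\varphi(y)\le t$, by $1$ if $\varphi(y)>4\Lambda t$, and by $*$ otherwise.

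\medskip\noindent\textbf{Claim 1:} The VC-dimension of $\cH_t$ is less than $2n$.
\begin{proof}
Suppose that $2n$ points are shattered. Let $v$ be uniform on them, and take $v'$ as in \eqref{eq:local}. Some $\varphi\in F$ has label $0$ on $\supp v'$ and label $1$ on the other points, of which there are at least $n$. Then $\ip{v}{\varphi}>2\Lambda t\ge\Lambda(t+1)\ge\Lambda(\ip{v'}{\varphi}+1)$, a contradiction.
\end{proof}

Set
\[
B=4\Lambda,\qquad N=2n\cdot k\!\left(\tfrac{1}{2B}\right),\qquad K_0=\{\varphi\in F:\ip{\mu}{\varphi}=8\Lambda\},
\]
with $k(\cdot)$ from Lemma~\ref{lem:net}. The set $K_0$ is convex. It is bounded, because its members are non-negative and $\mu$ is positive on $S$. If $\ip{\mu}{\varphi}\ge8\Lambda$ for some $\varphi\in F$, then $8\Lambda\varphi/\ip{\mu}{\varphi}\in K_0$. So if $K_0$ is empty, any point mass $w$ on $S$ will do. Assume from now on that $K_0$ is not empty.

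\medskip\noindent\textbf{Claim 2:} There are distributions $\tau_0,\dots,\tau_{L-1}$ on $S$, each on at most $N$ points, such that
\begin{equation}\label{eq:layers}
\ip{\mu}{\varphi}\le8\Lambda\Bigl(1+\sum_{j<L}B^{-j}\ip{\tau_j}{\varphi}\Bigr)\quad\mbox{for all }\varphi\in F.
\end{equation}
\begin{proof}
We construct convex sets $K_0\supseteq K_1\supseteq\cdots$ such that
\begin{equation}\label{eq:height}
\max_S\varphi\ge8\Lambda B^j\quad\mbox{for all }\varphi\in K_j.
\end{equation}
This holds for $j=0$. Suppose that $K_j$ is non-empty and satisfies \eqref{eq:height}. By the minimax theorem, there is a distribution $\nu_j$ on $S$ with $\ip{\nu_j}{\varphi}\ge8\Lambda B^j$ for all $\varphi\in K_j$. Apply Lemma~\ref{lem:net} to $\cH_{B^j}$ and $\nu_j$, with $\rho=1/(2B)$. By Claim~1, the resulting set $T_j$ has at most $N$ points. Define
\[
K_{j+1}=\{\varphi\in K_j:\varphi\le B^j\mbox{ on }T_j\}.
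\]
This set is convex. If $\varphi\in K_j$ has $\max_S\varphi\le8\Lambda B^{j+1}$, then
\[
8\Lambda B^j\le\ip{\nu_j}{\varphi}\le4\Lambda B^j+8\Lambda B^{j+1}\,\nu_j(\varphi>4\Lambda B^j).
\]
So $\varphi$ assigns label $1$ to a set of $\nu_j$-measure at least $1/(2B)$. It is therefore not labelled $0$ on all of $T_j$, which means that $\varphi\notin K_{j+1}$. This proves \eqref{eq:height} for $j+1$.

Since $K_0$ is bounded, there is a first index $L\ge1$ for which $K_L$ is empty. For every $\varphi\in K_0$ there is then a pair $(j,y)$ with $j<L$, $y\in T_j$ and $B^{-j}\varphi(y)>1$. By the minimax theorem, there is a distribution on these pairs under which $B^{-j}\varphi(y)$ has mean at least $1$ for every $\varphi\in K_0$. Let $\tau_j$ be the conditional distribution of $y$ given $j$, or any distribution on $T_j$ if $j$ has probability zero. As $\varphi\ge0$, we obtain $\sum_jB^{-j}\ip{\tau_j}{\varphi}\ge1$ on $K_0$. By scaling, \eqref{eq:layers} follows whenever $\ip{\mu}{\varphi}\ge8\Lambda$. It is trivial otherwise.
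\end{proof}

\noindent\textbf{Claim 3:} The hypothesis of the theorem also holds with $N$ in place of $n$, for the same $\Lambda$.
\begin{proof}
Split the support of a distribution on at most $2N$ points into at most $N/n$ groups of at most $2n$ points each. Apply \eqref{eq:local} to the conditional distribution on each group, and mix the results according to the masses of the groups.
\end{proof}

We now define distributions $w_{L-1},\dots,w_0$, each on at most $N$ points. Set $w_{L-1}=\tau_{L-1}$. For $j<L-1$, let $w_j$ be obtained by applying Claim~3 to $(\tau_j+w_{j+1})/2$. Fix $\varphi\in F$ and put $s_j=\sum_{j\le i<L}B^{j-i}\ip{\tau_i}{\varphi}$. We show by downward induction that
\[
s_j\le2\Lambda\left(\ip{w_j}{\varphi}+2\right).
\]
This is clear for $j=L-1$. For smaller $j$, the choice $B=4\Lambda$ gives
\[
s_j=\ip{\tau_j}{\varphi}+\frac{s_{j+1}}{B}\le\ip{\tau_j}{\varphi}+\ip{w_{j+1}}{\varphi}+1\le2\Lambda\left(\ip{w_j}{\varphi}+1\right)+1 ,
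\]
as required. By \eqref{eq:layers}, we conclude that $\ip{\mu}{\varphi}\le8\Lambda(1+s_0)\le40\Lambda^2(\ip{w_0}{\varphi}+1)$. Theorem~\ref{th:finite} follows with $w=w_0$ and $C_\Lambda=N/n$.

\subsection{Preliminaries for the upper bound}\label{sub:tools}

The first lemma passes from a convex class to its differences. The volume argument is the one behind the Rogers--Shephard inequality \cite{RS57}.

\begin{lemma}\label{lem:diff}
If $A$ is convex, then $\Pf{4\gamma}(A-A)\le8\,\Pf{\gamma}(A)$.
\end{lemma}

\begin{proof}
Let $J$ be a set of $m\ge1$ points that is $P_{4\gamma}$-shattered by $A-A$, and restrict all rows to $J$. By Remark~\ref{rem:cube}, there is $\Gamma>4\gamma$ such that every $\sigma\in\{-1,1\}^J$ satisfies $\Gamma\sigma=u_\sigma-v_\sigma$ for some rows $u_\sigma,v_\sigma$. Let $Q$ be the convex hull of all these rows. It has positive volume, since $Q-Q$ contains a cube.

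The set $Q_\sigma=\frac34Q+\frac14v_\sigma$ is contained in $Q$ and has a fraction $(3/4)^m$ of its volume. Moreover, $Q_\sigma+\frac{\Gamma}{4}\sigma=\frac34Q+\frac14u_\sigma\subseteq Q$. By averaging, some $z\in Q$ lies in $Q_\sigma$ for at least $(3/2)^m$ vectors $\sigma$, and for each of them $z+\frac\Gamma4\sigma\in Q$. Since $\ent(1/8)<0.55<\log_2(3/2)$, these vectors shatter more than $m/8$ points. Those points are $P_\gamma$-shattered by $A$, with thresholds $z$.
\end{proof}

The second lemma discards a constant fraction of the points. It is in the spirit of the isomorphic Sauer--Shelah lemma \cite{ST89} and of the results on coordinate projections in \cite{MV03,RV06}. Projecting a sign vector onto a convex set is an idea from algorithmic discrepancy theory, where it is used with Gaussian vectors \cite{Rothvoss17}.

\begin{lemma}\label{lem:discard}
There is a universal constant $c_0>0$ such that the following holds. Let $m\ge2$, and let $D\subseteq\R^m$ be symmetric and convex with $\Pf{\gamma}(D)\le c_0m$. Then there is a non-empty set $T\subseteq[m]$ with $|T|\le11m/12$ such that
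\begin{equation}\label{eq:discard}
\frac1m\sum_{i\in[m]}|f_i|\le9\Bigl(\frac1{|T|}\sum_{i\in T}|f_i|+\gamma\Bigr)\quad\mbox{for all }f\in D.
\end{equation}
\end{lemma}

\begin{proof}
Let $c_0=c(1/228)$, with $c(\cdot)$ from Lemma~\ref{lem:complete}. By scaling, we may assume that $\gamma=1/8$. We may also assume that $D$ is compact. Indeed, if each of the finitely many sets $T$ failed, we could replace $D$ by the signed convex hull of one counterexample for each $T$.

For $\sigma\in\{-1,1\}^m$, consider the function
\[
(a,f)\mapsto\tfrac12\|a-\sigma\|_2^2+\ip{a}{f}\qquad\mbox{on }[-6,6]^m\times D.
\]
It is convex in $a$ and linear in $f$. So it has a saddle point $(a^\sigma,f^\sigma)$, where $a^\sigma$ minimizes and $f^\sigma$ maximizes. Comparing $a^\sigma$ with $a=0$ gives $\frac12\|a^\sigma-\sigma\|_2^2+\max_{f\in D}\ip{a^\sigma}{f}\le m/2$. Since $D$ is symmetric, it follows that
\begin{equation}\label{eq:saddle}
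\|a^\sigma-\sigma\|_2^2\le m\qquad\mbox{and}\qquad|\ip{a^\sigma}{f}|\le m/2\quad\mbox{for all }f\in D.
\end{equation}
Let $W_\sigma=\{i:|a_i^\sigma|=6\}$. By \eqref{eq:saddle}, we have $|W_\sigma|\le m/25$. Outside $W_\sigma$ the box constraint is not active, so
\begin{equation}\label{eq:interior}
a_i^\sigma=\sigma_i-f_i^\sigma\quad\mbox{and}\quad|f_i^\sigma|<7\qquad\mbox{for all }i\notin W_\sigma.
\end{equation}

\noindent\textbf{Claim:} There is a set $\Sigma$ of at least $2^{m/2}$ sign vectors that share the same set $W_\sigma=W$ and satisfy $|f_i^\sigma-f_i^{\sigma'}|\le1/2$ for all $\sigma,\sigma'\in\Sigma$ and all $i\notin W$.

\medskip
To prove the claim, let $t$ range over the $57$ multiples of $1/4$ in $[-7,7]$. For each $t$, consider the partial class in which $f\in D$ labels $i$ by $0$ if $f_i\le t$, by $1$ if $f_i>t+1/4$, and by $*$ otherwise. A set shattered by this class is $P_{1/8}$-shattered by $D$, with a threshold slightly above $t+1/8$. Hence Lemma~\ref{lem:complete} provides a set of at most $2^{m/228}$ completions, and we fix one of them for each $f\in D$.

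Let the \emph{type} of $\sigma$ consist of $W_\sigma$ and the $57$ completions of $f^\sigma$. As $\ent(1/25)<1/4$, there are at most $2^{m/4}\cdot2^{57m/228}=2^{m/2}$ types. Let $\Sigma$ be a largest set of sign vectors of the same type. Suppose that $f_i^\sigma>f_i^{\sigma'}+1/2$ for some $\sigma,\sigma'\in\Sigma$ and $i\notin W$. Let $t$ be the smallest multiple of $1/4$ with $t\ge f_i^{\sigma'}$. By \eqref{eq:interior}, we have $t\in[-7,7]$. For this $t$, the vector $f^{\sigma'}$ labels $i$ by $0$ and $f^\sigma$ labels it by $1$. They cannot have the same completion, and the claim follows.

\medskip
The vectors in $\Sigma$ have at least $2^{m/2-m/25}=2^{0.46m}$ distinct restrictions to $[m]\setminus W$. Since $\ent(1/12)<0.42$, they shatter a set $U\subseteq[m]\setminus W$ of size $\lceil m/12\rceil$. Let $T=[m]\setminus U$.

Fix $f\in D$. Choose $\sigma,\sigma'\in\Sigma$ with $\sigma_if_i=|f_i|$ and $\sigma'_i=-\sigma_i$ for all $i\in U$, and put $b=a^\sigma-a^{\sigma'}$. For $i\in U$, equation \eqref{eq:interior} and the claim give $|b_i-2\sigma_i|\le1/2$, and so $b_if_i\ge\frac32|f_i|$. For $i\in T$, we have $|b_i|\le12$. Together with \eqref{eq:saddle}, this yields
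\[
\tfrac32\sum_{i\in U}|f_i|-12\sum_{i\in T}|f_i|\le\ip{b}{f}\le m=8\gamma m.
\]
Hence $\sum_{i\in[m]}|f_i|\le9\sum_{i\in T}|f_i|+6\gamma m$, which implies \eqref{eq:discard}.
\end{proof}

\subsection{Proofs of Theorems~\ref{th:upper} and~\ref{th:lower}}\label{sub:main}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $D=A-A$ and $n=\lceil8d/c_0\rceil$. By Lemma~\ref{lem:diff}, we have $\Pf{4\gamma}(D)\le c_0n$. We verify the hypothesis of Theorem~\ref{th:finite} for the matrix with rows $|f|/(8\gamma)$, $f\in D$.

Let $v$ be a distribution on at most $2n$ points. Form a list in which each point $y$ occurs $\lceil2n\,v(y)\rceil$ times. The list has length at most $4n$, so the uniform distribution $u_0$ on its entries satisfies $v\le2u_0$. Repeating a column does not increase the dimension, because two copies of a point cannot both belong to a shattered set. As long as the list is longer than $n$, we may therefore shorten it by Lemma~\ref{lem:discard}, applied at scale $4\gamma$. If $u_r$ is the uniform distribution on the list after $r$ steps, then \eqref{eq:discard} gives
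\[
\ip{u_r}{|f|}+8\gamma\le9\left(\ip{u_{r+1}}{|f|}+8\gamma\right)\quad\mbox{for all }f\in D.
\]
Since $(11/12)^{16}<1/4$, we reach a distribution $v'$ on at most $n$ points of $\supp v$ after at most $16$ steps. It satisfies $\ip{v}{|f|}\le2\cdot9^{16}(\ip{v'}{|f|}+8\gamma)$ for all $f\in D$. This is \eqref{eq:local} with $\Lambda=2\cdot9^{16}$.

Theorem~\ref{th:finite} now provides a distribution $w$ on at most $C_\Lambda n=O(d)$ points of $\supp\mu$ such that $\|f\|_{L_1(\mu)}\le40\Lambda^2(\|f\|_{L_1(w)}+8\gamma)$ for all $f\in D$.
\end{proof}

The lower bound is a standard application of the Borsuk--Ulam theorem, as in \cite{DHM89}. We use the parametrization of sign patterns from the Hobby--Rice theorem \cite{HR65}.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $\mu$ be uniform on a $P_\gamma$-shattered set $\{y_1,\dots,y_m\}$, with witnessing rows $f_\sigma$. For $u\in[-1,1]^m$, define the row
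\[
f_u=\sum_{\sigma\in\{-1,1\}^m}\ \prod_{j\in[m]}\frac{1+\sigma_ju_j}{2}\cdot f_\sigma.
\]
If $|u_j|=1$, then $|f_u(y_j)-f_{-u}(y_j)|>2\gamma$.

For a unit vector $z\in\R^{n+1}$, cut $[0,m]$ into consecutive intervals of lengths $mz_1^2,\dots,mz_{n+1}^2$. Let $s_z$ be the function that equals the sign of $z_i$ on the $i$-th interval, and put $u_j(z)=\int_{j-1}^js_z$. The map $z\mapsto u(z)$ is continuous and odd. Since there are only $n$ cuts, at least $m-n$ coordinates of $u(z)$ have absolute value $1$.

Let $\Phi$ be any admissible measurement map. By the Borsuk--Ulam theorem, $\Phi(f_{u(z)})=\Phi(f_{-u(z)})$ for some $z$. These two rows have distance at least $2\gamma(m-n)/m$ in $L_1(\mu)$. Every reconstruction errs by at least half of this distance on one of them.
\end{proof}

\subsection{Proofs of Theorems~\ref{th:entropy} and~\ref{th:dual}}\label{sub:apps}

\begin{proof}[Proof of Theorem~\ref{th:entropy}]
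Let $\eps>\eps_n(A)$ and fix $\mu$. The rows that witness a $P_\eps$-shattered set have pairwise uniform distance greater than $2\eps$, so $\Pf{\eps}(A)\le n$. By Theorem~\ref{th:upper}, there is a set $T_1$ of $O(n)$ points such that every $f\in A-A$ that vanishes on $T_1$ has $\|f\|_{L_1(\mu)}=O(\eps)$.

There is also a set $T_2$ of at most $n$ points such that every $f\in A-A$ that vanishes on $T_2$ has $\|f\|_\infty\le\rho:=8(n+1)\eps$. This is Theorem~\ref{th:ullrich}, and we include a short proof along the lines of \cite{Ullrich25}. If there were no such set, we could successively choose $f_0,\dots,f_n\in A-A$ and points $y_0,\dots,y_n$ with $f_i(y_j)=0$ for $j<i$ and $|f_i(y_i)|>\rho$. The restriction of $A-A$ to these points would contain a cross-polytope of volume greater than $(2\rho)^{n+1}/(n+1)!\ge(16\eps)^{n+1}$. But this restriction is covered by $4^n$ cubes of side length $4\eps$, a contradiction.

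Now sample on $T_1\cup T_2$ and output any consistent row. The inequality
\[
\|f\|_{L_p(\mu)}\le\|f\|_{L_1(\mu)}^{1/p}\,\|f\|_\infty^{1-1/p}
\]
shows that the error is $O(n^{1-1/p}\eps)$. This proves the first statement.

For the second, let $N=2kn$, let the rows of $A$ form the unit ball of $\ell_1^N$, and let $\mu$ be uniform on $[N]$. Any $kn$ points miss some $i\in[N]$ and cannot distinguish the unit vector $e_i$ from $-e_i$. Hence $g_{kn,p}(A)\ge N^{-1/p}$. On the other hand, rounding all coordinates towards zero to multiples of $1/r$ produces at most $2^r\binom{N+r}{r}$ vectors. This is at most $2^n$ for $r=\lfloor\alpha_kn\rfloor$, where $\alpha_k>0$ depends only on $k$. So $0<\eps_n(A)\le2/(\alpha_kn)$, where we use $\eps_n(A)\le1$ if $r=0$.
\end{proof}

For Theorem~\ref{th:dual} we need two published results.
\begin{itemize}
\item \emph{Selection of contact points} (John's theorem and Vershynin \cite{Vershynin01}). Let $V\subseteq\R^m$ be finite and spanning, and let $E$ be the ellipsoid of minimal volume that contains $V\cup-V$. Then there are $r\ge m/2$ vectors $v_1,\dots,v_r\in V$ with $\|\sum_ja_jv_j\|_E\ge c_1\|a\|_2$ for all $a\in\R^r$, where $c_1>0$ is universal.
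\item \emph{Spencer's theorem} \cite{Spencer85}. Any $r\le m$ vectors in $\{-1,1\}^m$ have a signed sum of supremum norm at most $C_1\sqrt{r\log(2m/r)}$, where $C_1$ is universal.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{th:dual}]
Suppose that a set $I\subseteq X$ of size $m$ is $P_\gamma$-shattered by $(A^\top)^\pm$. By Remark~\ref{rem:cube}, there is a finite set $V\subseteq\R^I$ of columns of $A$, restricted to $I$, whose signed convex hull contains $[-\gamma,\gamma]^I$. The ellipsoid $E$ contains this cube, so $\|\cdot\|_\infty\ge\gamma\|\cdot\|_E$. Let $y_1,\dots,y_r$ be the selected columns. They are linearly independent, so $m/2\le r\le m$. For all $a\in\R^r$, we have
\[
\max_{x\in I}\Bigl|\sum_{j\in[r]}a_jA(x,y_j)\Bigr|\ge c_1\gamma\|a\|_2\ge\frac{c_1\gamma}{\sqrt m}\|a\|_1.
\]
The left-hand side is the support function of the signed convex hull of the rows in $I$, restricted to $y_1,\dots,y_r$. This hull therefore contains the cube of radius $c_1\gamma/\sqrt m$. By Remark~\ref{rem:cube}, the first statement holds with $c=c_1/2$.

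For the second statement, let $\gamma>2g_n(A^\pm)$. Theorem~\ref{th:lower} gives $\Pf{\gamma}(A^\pm)<2n$. The first statement, with $m=4n$, then shows that $\Pf{\Gamma}((A^\top)^\pm)<4n$ for $\Gamma=2\gamma\sqrt n/c$. It remains to apply Theorem~\ref{th:upper} to $(A^\top)^\pm$.

For the third statement, let $m=2kn$, and let $A$ be the $m\times2^m$ matrix whose columns are all vectors in $\{-1,1\}^m$. Then $(A^\top)^\pm=[-1,1]^m$ has dimension $m$ at every scale $\gamma<1$, and Theorem~\ref{th:lower} gives $g_{kn}((A^\top)^\pm)\ge1/2$.

Let $C$ be the constant of Corollary~\ref{cor:equiv} and put $r=\lfloor n/C\rfloor$. If $r=0$, then $n<C$, and the trivial bound $g_n(A^\pm)\le1$ suffices. Otherwise, let $\gamma=C_1\sqrt{\log(2m/r)/r}$. By Spencer's theorem, any $r$ columns have signs $\sigma_j$ with $\sum_j\sigma_jf(y_j)\le\gamma r$ for all $f\in A^\pm$. By Remark~\ref{rem:cube}, they are not $P_\gamma$-shattered. Corollary~\ref{cor:equiv} now gives $g_n(A^\pm)\le C\gamma$. Since $r\ge n/(2C)$, this is at most $C_k/\sqrt n$.
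\end{proof}

\appendix
\section{On completions and nets for partial classes}\label{app:partial}

The first proof follows \cite{AHHM21}, keeping track of the ratio between the dimension and the size of the domain. The second is the double sampling argument of \cite{HW87}.

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
Choose $c\in(0,1/2]$ so small that $\ent(c)\le1/2$ and $\ent(\ent(c))\le\eta$. For $\mathcal G\subseteq\cH$, let $s(\mathcal G)$ be the number of sets shattered by $\mathcal G$. Thus $s(\emptyset)=0$, $s(\mathcal G)\ge1$ if $\mathcal G$ is non-empty, and $s(\cH)\le2^{\ent(c)m}$.

Let $\mathcal G_{i,b}=\{h\in\mathcal G:h(i)=b\}$. A set shattered by $\mathcal G_{i,0}$ or by $\mathcal G_{i,1}$ does not contain $i$. If it is shattered by both, then its union with $\{i\}$ is shattered by $\mathcal G$. Hence $s(\mathcal G)\ge s(\mathcal G_{i,0})+s(\mathcal G_{i,1})$.

Given $h\in\cH$, start with $\mathcal G=\cH$ and process $i=1,\dots,m$ in order. Let $b\in\{0,1\}$ maximize $s(\mathcal G_{i,b})$, with ties resolved in favor of $0$. If $h(i)=1-b$, then output $1-b$, record $i$, and replace $\mathcal G$ by $\mathcal G_{i,1-b}$. Otherwise output $b$.

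The output is a completion of $h$, and it is determined by the set of recorded indices. Each record at least halves $s(\mathcal G)$, and $h$ always remains in $\mathcal G$. So at most $\ent(c)m$ indices are recorded, and there are at most $2^{\ent(\ent(c))m}\le2^{\eta m}$ possible outputs.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Let $k(\rho)=\lceil\max\{8/\rho,\,1/c(\rho/8)\}\rceil$ and $N=k(\rho)D$. Draw two independent samples $(y_i)_{i\in[N]}$ and $(y_i')_{i\in[N]}$ from $\nu$. Let $\mathcal E$ be the event that some $h\in\cH$ is $0$ on all $y_i$ and is $1$ on at least $\rho N/2$ of the $y_i'$.

Suppose that no suitable set $T$ exists. Then, for every first sample, some $h$ with $\nu(h^{-1}(1))\ge\rho$ is identically $0$ on it. By the Chernoff bound, $\Pr[\mathcal E]\ge1-e^{-\rho N/8}>1/2$.

Now fix the $2N$ points and swap each pair $y_i,y_i'$ independently with probability $1/2$. This does not change the joint distribution of the samples. On the $2N$ positions, $\cH$ induces a partial class of VC-dimension at most $D\le c(\rho/8)\cdot2N$. By Lemma~\ref{lem:complete}, it has a set of at most $2^{\rho N/4}$ completions. A fixed completion is $0$ on the first sample and has at least $\rho N/2$ ones on the second with probability at most $2^{-\rho N/2}$. Hence $\Pr[\mathcal E]\le2^{-\rho N/4}\le1/4$, a contradiction.
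\end{proof}

\end{document}
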